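# Information Diffusion as Iterated Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Information diffusion kernels have been computable for only a few statistical models, and their covering numbers have been bounded only under a curvature hypothesis. We address both limitations for exponential families. Heat flow in the Fisher metric is compared from both sides with a Markov chain that alternates between drawing data and drawing a parameter from the posterior. For a log-concave reference measure, $k$ steps of the chain reproduce the heat operator with error at most $4/k$ in operator norm, for every family in every dimension. The Riemannian volume is usually not log-concave, but one additional observation, a random simplex, makes every posterior log-concave. The comparison gives an eigenvalue bound of Li–Yau type, Weyl's law, and covering number bounds, with no bound on the curvature or on the eigenfunctions. The results cover all log-linear models and mixture models with known components.

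## 1 Introduction

A generative model gives its parameter space a geometry, and one would like a discriminative learner to use it. Lafferty and Lebanon [15, 16] proposed doing so through the heat kernel of the Fisher information metric. They obtained formulas in two cases of constant curvature. They also bounded covering numbers, using eigenvalue estimates of Li and Yau [17], for compact manifolds with non-negative Ricci curvature, convex boundary and uniformly bounded eigenfunctions.

Most models fall outside this theory. The geodesic distance is seldom known, so even the leading term of the short-time expansion is unavailable. Exponential families on finite sets already have arbitrarily large curvature of either sign [4]. Two questions therefore remain. How can the kernel be obtained from the model alone? What controls its capacity when curvature does not?

We approach both through one observation. Draw a sample of size $n$ from the current parameter, draw a new parameter from the posterior, and let $P_n$ be the transition operator. If the prior is log-concave and $A$ is the corresponding non-negative Fisher Laplacian, then

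$$I-A/n\ \le\ P_n\ \le\ (I+A/n)^{-1}. \tag{1}$$

The left side comes from the Brascamp–Lieb inequality and the right side from the Cramér–Rao inequality. The two sides agree to first order, so powers of $P_n$ approximate the heat flow uniformly over all models. The trace of $P_n$ controls the number of small eigenvalues of $A$, and we bound it by a volume.

The kernel of [15] uses the Riemannian volume, that is, the Jeffreys prior, and this need not be log-concave. The key step is to observe $d+1$ further points, chosen with probability proportional to the squared volume of their simplex. Their likelihood replaces the factor $\sqrt{\det g}$ in the posterior by its reciprocal, and log-concavity is restored.

Section 2 defines the chain and gives examples. Section 3 proves the comparison and the approximation theorem. Section 4 bounds eigenvalues and covering numbers, and Section 5 discusses earlier work and what remains open.

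## 2 Information Geometry and the Resampling Chain

Let $\nu$ be a measure on $\mathbb R^d$ that is not concentrated on an affine hyperplane. Put $\psi(\theta)=\log\int e^{\theta\cdot x}\nu(dx)$, and assume that the interior $\Theta$ of $\{\psi<\infty\}$ is nonempty. The family $p_\theta=e^{\theta\cdot x-\psi(\theta)}\nu$ has Fisher metric $g=\nabla^2\psi$. It is *regular* if $\psi=\infty$ off $\Theta$.

Fix a nonempty open convex set $M\subset\Theta$, with Fisher volume $V$. We consider two kinds of reference measure $\pi$ on $M$.

**(R)** The Riemannian volume $d\pi=\sqrt{\det g}\,d\theta$, which may be infinite.

**(L)** A finite measure $d\pi=e^{-U}d\theta$ with $U$ smooth and convex. This includes the usual conjugate priors.

Let $A\ge0$ be the self-adjoint operator on $L^2(\pi)$ associated with the closed form

$$\mathcal E(f)=\int_M g^{-1}(df,df)\,d\pi,$$

defined on all $f\in L^2(\pi)\cap H^1_{\rm loc}$ for which it is finite. Let $K_t$ be the smooth kernel of $e^{-tA}$. In case (R), $A=-\Delta$ with Neumann conditions, and $K_t$ is the information diffusion kernel.

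As in [15], each data point $x$ is assigned a probability measure $\mu_x$ on $M$, such as a point estimate or a posterior, and

$$K_t(x,x')=\iint K_t(\theta,\theta')\,\mu_x(d\theta)\,\mu_{x'}(d\theta'). \tag{2}$$

Let $\xi_0,\dots,\xi_d$ be independent with law $p_\theta$, and put $D=\det(\xi_1-\xi_0,\dots,\xi_d-\xi_0)$. The Cauchy–Binet formula, applied to the vectors $(1,\xi_i)$, gives

$$E_\theta D^2=(d+1)!\,\det g(\theta). \tag{3}$$

A *volume sample* is a tuple $(\xi_0,\dots,\xi_d)$ drawn from $p_\theta^{\otimes(d+1)}$ reweighted by $D^2$; see [6]. By (3), its sum $b=\sum\xi_i$ follows an exponential family with the same parameter $\theta$ and with cumulant function

$$\chi=\log\det g+(d+1)\psi .$$

That $e^\chi$ is a Laplace transform was shown by Kokonendji and Seshadri [14]. In particular, $h=\nabla^2\chi$ is positive semidefinite. We use these definitions in case (R). **In case (L) we set $b=0$, $\chi=0$ and $h=0$.**

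For an integer $n\ge1$, one step of the *resampling chain* from $\theta$ is as follows.

1. Draw $X_1,\dots,X_n\sim p_\theta$ and $b$ independently, and let $Y=X_1+\dots+X_n+b$.
2. Draw $\theta'$ from the posterior given $Y$ under the prior $\pi$.

With respect to a fixed measure $\nu_n$, the statistic $Y$ has density and covariance

$$q_\theta(y)=e^{\theta\cdot y-n\psi(\theta)-\chi(\theta)},\qquad G_n=ng+h .$$

In case (R), the posterior has Lebesgue density proportional to

$$q_\theta(y)\sqrt{\det g}=\exp\Big(\theta\cdot y-n'\psi(\theta)-\tfrac12\chi(\theta)\Big),\qquad n'=n+\tfrac{d+1}2. \tag{4}$$

In both cases, therefore, *the negative log posterior has Hessian at least $ng$.*

The posterior is proper for almost every $y$. This is clear when $\pi$ is finite. In case (R), every point $x$ in the support of $\nu$ satisfies $\psi(\theta)\ge\theta\cdot x-\varepsilon|\theta|-C_{x,\varepsilon}$ for all $\varepsilon>0$. Likewise, almost surely, $\chi(\theta)\ge\theta\cdot b-\varepsilon|\theta|-C_{b,\varepsilon}$. The point $(y-b/2)/n'$ is a convex combination of the $X_i$ and $\xi_i$ with positive weights. Since the $\xi_i$ are affinely independent, it is interior to the convex hull of these points. Taking $\varepsilon$ small shows that (4) is at most $Ce^{-c|\theta|}$.

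Write $m(y)=\int_M q_\theta(y)\,d\pi$ and $Tf(y)=E[f(\theta)\mid y]$. Then $T:L^2(\pi)\to L^2(m\nu_n)$ is a contraction, with adjoint $T^*u(\theta)=E_\theta u(Y)$. The transition operator is $P_n=T^*T$, so $0\le P_n\le I$.

The rate of approximation will involve a constant $\Lambda\geq 0$ with $h\le\Lambda g$ on $M$. The spectral bounds will not. In case (L) we have $\Lambda=0$. In case (R), normalize $X$ at $\theta$ to have mean zero and identity covariance. Differentiation gives

$$h(v,v)=E\big[|X|^2(v\cdot X)^2\big]-|v|^2-\|\partial_vg\|_{\rm HS}^2 .$$

Hence $\Lambda=d\beta$ suffices whenever every linear statistic has kurtosis at most $\beta$.

### 2.1 The Multinomial and the Normal

For the multinomial on $d+1$ outcomes, a volume sample contains each outcome once. Thus $b$ is constant and $\Lambda=0$, even in case (R). The chain draws $n$ words and then draws from the Dirichlet distribution whose parameters are the counts plus $\frac12$.

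For the normal family on $\mathbb R^p$ with unknown mean $\mu$ and full covariance $\Sigma$, we have $d=p(p+3)/2$. Affine equivariance gives $\det g\propto(\det\Sigma)^{p+2}$ in natural coordinates. Up to a constant, $\psi=\frac12\mu^\top\Sigma^{-1}\mu+\frac12\log\det\Sigma$, and both terms are convex in those coordinates. Hence $\nabla^2\log\det g\le2(p+2)g$, and $\Lambda=d+2p+5$ suffices.

### 2.2 Mixture Models

Let $r_0,\dots,r_d$ be affinely independent positive distributions on a finite vocabulary. The mixtures $r_\theta=r_0+\sum_i\theta_i(r_i-r_0)$ form a latent variable model, whose Fisher metric is the Hessian of

$$\psi(\theta)=\sum_w r_\theta(w)\log r_\theta(w).$$

This is itself a cumulant function. Take independent Landau variables $L_w$, which are totally skewed 1-stable with $Ee^{-sL_w}=s^s$ for $s\ge0$. Weight their joint law by $e^{-r_0\cdot L}$, and let $\nu$ be its image under $L\mapsto\big((r_0-r_i)\cdot L\big)_{i=1}^d$. Then $\int e^{\theta\cdot x}d\nu=e^{\psi(\theta)}$.

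Our results therefore apply with $M$ the open simplex of mixture weights, whose closure lies in $\Theta$. Here the chain draws synthetic observations instead of words.

## 3 Approximation of the Diffusion Kernel

We use the following inequality of Brascamp and Lieb [2], in the form for convex domains given in [1].

**Theorem 1.** *Let $\rho=e^{-Q}d\theta$ be a probability measure on an open convex set, with $Q\in C^2$ and $\nabla^2Q>0$. Then for $f\in L^2(\rho)\cap H^1_{\rm loc}$,*
$$\operatorname{Var}_\rho f\le\int(\nabla^2Q)^{-1}(df,df)\,d\rho .$$

The statement for $H^1_{\rm loc}$ follows from the smooth case by exhausting the domain with relatively compact convex sets.

Let $A_n$ be the operator of the form $\mathcal E_n(f)=\int G_n^{-1}(df,df)\,d\pi$, again with maximal domain. When $h=0$ we have $A_n=A/n$, and the next theorem is (1).

**Theorem 2.** *In both cases (R) and (L), as quadratic forms,*
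$$I-A/n\ \le\ P_n\ \le\ (I+A_n)^{-1}.$$

*Proof.* Apply Theorem 1 to each posterior, using $\nabla^2Q\ge ng$, and integrate:
$$\|f\|^2-\|Tf\|^2=\int\operatorname{Var}(f\mid y)\,m\,d\nu_n\le\mathcal E(f)/n .$$
This is the left inequality.

For the right inequality, let $u\in L^2(m\nu_n)$ and $w=T^*u$. The set of $\theta\in M$ with $E_\theta u^2<\infty$ is convex and of full measure, so it is all of $M$. Hence $w$ is smooth and $dw=\operatorname{Cov}_\theta(u,Y)$. The Cauchy–Schwarz inequality gives the Cramér–Rao bound
$$G_n^{-1}(dw,dw)\le E_\theta u^2-w^2 .$$
Integrating against $\pi$ yields $\|(I+A_n)^{1/2}T^*u\|\le\|u\|$. Consequently $|\langle Tf,u\rangle|\le\|(I+A_n)^{-1/2}f\|\,\|u\|$ for all $u$, which is the claim. $\square$

**Theorem 3.** *For every $t>0$, $P_n^{\lfloor nt\rfloor}\to e^{-tA}$ strongly as $n\to\infty$. If $h\le\Lambda g$, then for all integers $n,k\ge1$,*
$$\big\|P_n^k-e^{-(k/n)A}\big\|\ \le\ \frac4k+\frac\Lambda n . \tag{5}$$
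*In particular, the error is at most $4/k$ for every exponential family in case (L).*

*Proof.* We first prove (5). Put $B=n(I-P_n)$ and $t=k/n$. Since $A_n\ge A/(n+\Lambda)$, Theorem 2 gives
$$a(A)\le B\le A,\qquad a(\lambda)=\frac{n\lambda}{n+\Lambda+\lambda}.$$
Let $R_z=(z+B)^{-1}-(z+A)^{-1}$. Inversion reverses the order of positive operators. For $s>0$ we therefore have $R_s\ge0$ and
$$\|R_s\|\le\sup_{\lambda\ge0}\ \frac{a(\lambda)}{s+a(\lambda)}\cdot\frac{\Lambda+\lambda}{n(s+\lambda)}\le\frac1n\Big(1+\frac\Lambda{4s}\Big). \tag{6}$$
Here we used $\lambda-a(\lambda)=a(\lambda)(\Lambda+\lambda)/n$ and $a(\lambda)\le\lambda$.

For $z=se^{i\alpha}$ with $|\alpha|<\pi$, the resolvent identity gives
$$R_z=(s+B)(z+B)^{-1}\,R_s\,(s+A)(z+A)^{-1}.$$
Since $|z+\lambda|\ge(s+\lambda)\cos(\alpha/2)$, it follows that $\|R_z\|\le\|R_s\|/\cos^2(\alpha/2)$.

Now write
$$e^{-tB}-e^{-tA}=\frac1{2\pi i}\int_\Gamma e^{tz}R_z\,dz,$$
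where $\Gamma$ consists of the arc $|z|=1/t$, $|\alpha|\le2\pi/3$, and the two radial rays from its endpoints. On the arc, $e^{\cos\alpha}/\cos^2(\alpha/2)\le e$. On the rays, $|e^{tz}|/\cos^2(\alpha/2)=4e^{-t|z|/2}$. Thus
$$\|e^{-tB}-e^{-tA}\|\le\frac{1+\Lambda t/4}{2\pi nt}\Big(\frac{4\pi e}3+\frac{16}{\sqrt e}\Big)\le3.4\Big(\frac1k+\frac\Lambda{4n}\Big).$$
For $0\le x\le1$ we have $0\le e^{-kx}-(1-x)^k\le kx^2e^{-kx}\le0.55/k$. Hence $\|P_n^k-e^{-tB}\|\le0.55/k$, and (5) follows.

In general, the forms $n\mathcal E_n$ increase to $\mathcal E$. By the monotone convergence theorem for closed forms [21], $nA_n\to A$ in the strong resolvent sense. Theorem 2 and the scalar estimate in (6) with $\Lambda=0$ give
$$(s+A)^{-1}\le(s+B)^{-1}\le(s+nA_n)^{-1}+I/n .$$
So $B\to A$ in the strong resolvent sense. The semigroups then converge strongly, locally uniformly in time, and the bound $0.55/k$ completes the proof. $\square$

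The order $1/k$ is optimal. For $p_\theta=N(\theta,1)$ and $\pi=N(0,k/n)$, the function $f(\theta)=\theta$ is an eigenfunction of both operators in (5). The eigenvalues differ by $(1+1/k)^{-k}-e^{-1}\sim1/(2ek)$.

To apply the theorem to data, suppose that $\mu_x$ has density $u_x\in L^2(\pi)$. Start the chain from $\mu_x$ and define
$$\widehat K(x,x')=E\,u_{x'}(\theta_k)=\langle u_x,P_n^ku_{x'}\rangle .$$
This kernel is positive semidefinite for every $n$ and $k$. It differs from (2) at $t=k/n$ by at most $(4/k+\Lambda/n)\|u_x\|\|u_{x'}\|$. Running the chain requires sampling from the model, from a log-concave density and, in case (R), from the volume distribution. It requires no geodesics.

## 4 Spectral Bounds Without Curvature

In this section $M=\Theta\cap\operatorname{int}\Pi$, where $\Pi$ is a closed convex polyhedron and $\psi=\infty$ on $\Pi\setminus\Theta$. The main examples are a full regular family, where $\Pi=\mathbb R^d$, and a polytope contained in $\Theta$, as in Section 2.2. Define

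$$W_n=\sum_F\operatorname{vol}_{G_n}(F\cap\Theta),\qquad W=W_1 .$$

The sum runs over the nonempty faces of $\Pi$, including $\Pi$ itself. Each face is measured in its own dimension, and a point has volume one. Since $G_n\le nG_1$, we have $W_n\le n^{d/2}W$. If $W<\infty$, dominated convergence gives $n^{-d/2}W_n\to V$.

For a full regular family, $W_n=\int\sqrt{\det(ng+h)}\,d\theta$. In case (L) this gives $W=V$, whatever the prior.

Let $N(\lambda)$ be the number of eigenvalues of $A$ in $[0,\lambda]$, and put $c_d=2(2d)^d\sqrt{(d+1)!}$.

**Theorem 4.** *Suppose that $W<\infty$. Then $A$ has discrete spectrum, and for all $\lambda\ge0$,*
$$N(\lambda)\le2c_d\,W_{\lfloor2\lambda\rfloor+1}\le2c_d\,W\,(1+2\lambda)^{d/2}. \tag{7}$$
*Moreover, with $\omega_d$ the volume of the Euclidean unit ball,*
$$N(\lambda)\sim(2\pi)^{-d}\,\omega_d\,V\lambda^{d/2}\qquad(\lambda\to\infty). \tag{8}$$

Thus the $j$th eigenvalue is at least $\frac12\big(j/(2c_dW)\big)^{2/d}-\frac12$. An additive constant is necessary. The product of a Bernoulli family and a binomial family with $S$ trials is a $\pi\times\pi\sqrt S$ rectangle. It has $W\asymp\sqrt S$ and first positive eigenvalue $1/S$.

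The proof needs a lemma on slicing. Let $\sigma$ be a translate of $\nu_n$, and put $Z(\theta)=\int e^{\theta\cdot x}\sigma(dx)$. This function is convex, lower semicontinuous, continuous on $\Theta$, and infinite on $\Pi\setminus\Theta$. For a polyhedron $F$ of dimension $j$, define a measure on $F\cap\Theta$ by

$$\tau_F(d\theta)=\Big[\int|{\det}_F(x_1,\dots,x_j)|\prod_{i=1}^je^{\theta\cdot x_i}\sigma(dx_i)\Big]\,d_F\theta .$$

Here $d_F\theta$ is Lebesgue measure on $F$, and $\det_F$ is the determinant of the orthogonal projections onto the direction space of $F$. For $j=0$, $\tau_F$ is a unit mass.

**Lemma 5.** *Let $\Pi'\subset\Pi$ be a closed convex polyhedron of dimension $l$, let $\theta_0\in\Pi'\cap\Theta$, and let $\delta>0$. Then, summing over the faces of $\Pi'$,*
$$\sum_F\delta^{-\dim F}\,\tau_F\{Z\le Z(\theta_0)+l\delta\}\ \ge\ 1 .$$

*Proof.* We use induction on $l$. The case $l=0$ is immediate.

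Choose $v$ parallel to $\Pi'$ with $\sigma\{v\cdot x>0\}>0$. This is possible because $\sigma$ is not concentrated on a hyperplane. Then $Z\to\infty$ along the ray from $\theta_0$ in direction $v$. The points of the ray that lie in $\Pi'$ and satisfy $Z\le Z(\theta_0)+\delta$ form a compact segment $[\theta_0,\theta_1]\subset\Theta$.

If $\theta_1$ lies in a proper face of $\Pi'$, apply the induction hypothesis to that face at $\theta_1$.

Otherwise $Z(\theta_1)=Z(\theta_0)+\delta$. Consider the hyperplanes $H_{x,s}=\{\theta:\theta\cdot x=s\}$ with $\theta_0\cdot x<s<\theta_1\cdot x$. Under the measure $e^s\,ds\,\sigma(dx)$, their total mass is
$$\int\big(e^{\theta_1\cdot x}-e^{\theta_0\cdot x}\big)_+\,\sigma(dx)\ge\delta .$$
Each slice $\Pi'\cap H_{x,s}$ has dimension $l-1$ and contains a point of the segment.

For fixed $x$ and all but finitely many $s$, the hyperplane contains no face of $\Pi'$. The faces of the slice are then the nonempty sets $F\cap H_{x,s}$, each of dimension $\dim F-1$. With $J=\{Z\le Z(\theta_0)+l\delta\}$, the induction hypothesis gives
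$$\sum_{\dim F\ge1}\delta^{1-\dim F}\,\tau_{F\cap H_{x,s}}(J)\ge1. \tag{9}$$

Let $x_F\neq0$ be the projection of $x$ onto the direction space of $F$. With $H=H_{x,s}$,
$$|{\det}_F(x,x_2,\dots,x_j)|=|x_F|\,|{\det}_{F\cap H}(x_2,\dots,x_j)|,\qquad |x_F|\,d_F\theta=d_{F\cap H}\theta\,ds .$$
So the integral of $\tau_{F\cap H_{x,s}}(J)$ against $e^s\,ds\,\sigma(dx)$ is at most $\tau_F(J)$. Integrate (9) over the chosen hyperplanes and divide by $\delta$. $\square$

*Proof of Theorem 4.* Fix $y$, and let $\sigma$ be $\nu_n$ translated by $-y$. Then $Z(\theta)=1/q_\theta(y)$. On a face of dimension $j$, the density of $\tau_F$ is
$$Z^j\,E_\theta|{\det}_F(Y_1-y,\dots,Y_j-y)|,$$
where the $Y_i$ are independent copies of $Y$.

Apply Lemma 5 to $\Pi$ with $\delta=Z(\theta_0)/d$. On the set $\{Z\le2Z(\theta_0)\}$ we have $\delta^{-j}Z^j\le(2d)^d\cdot2Z(\theta_0)/Z$. Dividing by $Z(\theta_0)$ and taking the supremum over $\theta_0$ gives
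$$\sup_{\theta\in M}q_\theta(y)\le2(2d)^d\sum_F\int_{F\cap\Theta}q_\theta(y)\,E_\theta|{\det}_F(Y_1-y,\dots,Y_j-y)|\,d_F\theta .$$
Multiply by a measurable function $0\le L(y)\le1$ and integrate against $\nu_n$. The Cauchy–Schwarz inequality and (3), applied to the projection of $Y$ onto each face, yield
$$\int L\,\sup_Mq_\theta\,d\nu_n\le c_d\sum_F\int_{F\cap\Theta}(E_\theta L^2)^{1/2}\,d\mathrm{vol}_{G_n}. \tag{10}$$

For $E\subset M$, let $N_E(\lambda)$ be the largest dimension of a space of functions that vanish off $E$ and satisfy $\mathcal E(f)\le\lambda\|f\|^2$. Take $n=\lfloor2\lambda\rfloor+1$. By Theorem 2, $\|Tf\|^2\ge\frac12\|f\|^2$ on such a space. Summing over an orthonormal basis gives
$$\tfrac12N_E(\lambda)\le\|T1_E\|_{\rm HS}^2=\int\frac{\int_Eq_\theta(y)^2\,d\pi}{m(y)}\,d\nu_n\le\int\sup_{\theta\in E}q_\theta\,d\nu_n. \tag{11}$$
With $E=M$ and $L=1$, inequalities (10) and (11) and the min-max principle prove discreteness and (7).

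For (8), choose open sets $O\Subset\Omega\Subset M$ with $\partial\Omega$ smooth. The Dirichlet counting function $N^D_\Omega$ obeys the classical Weyl law with volume $\operatorname{vol}_g\Omega$. Since $N\ge N^D_\Omega$, the lower bound in (8) follows by letting $\Omega$ exhaust $M$.

For the upper bound, choose smooth $\eta_1,\eta_2$ with $\eta_1^2+\eta_2^2=1$, $\eta_1\in C_c^\infty(\Omega)$, and $\eta_2=0$ on $O$. For some constant $c$,
$$\mathcal E(\eta_1f)+\mathcal E(\eta_2f)\le\mathcal E(f)+c\|f\|^2 .$$
With $E=M\setminus O$, the min-max principle gives
$$N(\lambda)\le N^D_\Omega(\lambda+c)+N_E(\lambda+c). \tag{12}$$

We apply (10) with $L=\sup_Eq_\theta/\sup_Mq_\theta$. Fix $\theta\in O$ and a closed ball in $O$ centered at $\theta$. Under $q_\theta$, we have $Y/n\to\nabla\psi(\theta)$ in probability. Hence
$$n^{-1}\log\frac{q_{\theta'}(Y)}{q_\theta(Y)}\ \longrightarrow\ -\mathrm{KL}(p_\theta\,\|\,p_{\theta'})<0$$
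in probability, uniformly for $\theta'$ on the boundary of the ball. The log likelihood is concave, so a negative upper bound on that boundary also holds outside the ball. It follows that $E_\theta L^2\to0$.

The proper faces contribute $O(n^{(d-1)/2})$ to (10). On $M$, the density $n^{-d/2}\sqrt{\det G_n}$ decreases to $\sqrt{\det g}$ and is integrable. Dominated convergence and (11) now give
$$\limsup_{\lambda\to\infty}\lambda^{-d/2}N_E(\lambda)\le2^{1+d/2}c_d\operatorname{vol}_g(E).$$
Letting $O$ exhaust $M$ in (12) proves (8). $\square$

We turn to learning. For data $\boldsymbol x=(x_1,\dots,x_m)$, let $\mathcal F_R(\boldsymbol x)$ be the restriction to $\boldsymbol x$ of the ball of radius $R$ in the reproducing kernel Hilbert space of (2). Let $\mathcal N(\epsilon,\mathcal F_R(\boldsymbol x))$ be its covering number in the maximum norm.

**Theorem 6.** *Suppose that $W<\infty$ and $K_{t/2}(x_i,x_i)\le\kappa$ for all $i$. With $\ell=\log(e+2R\sqrt\kappa/\epsilon)$,*
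$$\log\mathcal N(\epsilon,\mathcal F_R(\boldsymbol x))\le2\ell\,N(4\ell/t)\le4c_d\,W\,\ell\,(1+8\ell/t)^{d/2}.$$

*Proof.* A feature map for (2) is $\Phi_t(x)=\int K_{t/2}(\cdot,\theta)\,\mu_x(d\theta)$. It satisfies $\Phi_t=e^{-tA/4}\Phi_{t/2}$ and $\|\Phi_{t/2}(x_i)\|^2\le\kappa$.

Let $\|w\|\le R$. The spectral component of $w$ above $4\ell/t$ contributes at most $R\sqrt\kappa\,e^{-\ell}\le\epsilon/2$ to $\langle w,\Phi_t(x_i)\rangle$. The remaining component lies in a ball of dimension $N=N(4\ell/t)$. That ball has an $\epsilon/(2\sqrt\kappa)$-net with at most $(1+4R\sqrt\kappa/\epsilon)^N\le e^{2\ell N}$ points. Now apply (7). $\square$

By (8), as $\epsilon\to0$ the bound is $O\big(Vt^{-d/2}\log^{(d+2)/2}(1/\epsilon)\big)$, with a constant depending only on $d$. This is the conclusion of [15], without its hypotheses on curvature and eigenfunctions. The data enter only through $\log\kappa$. For log-linear models, the next result removes that dependence and verifies that $W$ is finite.

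**Proposition 7.** *Let $\nu$ have $S$ support points, and consider case (R) with $M=\mathbb R^d$. Then $W\le C$ and $K_t(\theta,\theta')\le Ct^{-(d+1)/2}$ for $t\le1$, where $C$ depends only on $S$ and $d$.*

*Proof.* The cone $\{z=r\sqrt{p_\theta}:r>0\}\subset\mathbb R^S$ has metric $dr^2+r^2g/4$. For each set $B$ of $d+1$ affinely independent support points, the coordinates $z_B=(z_a)_{a\in B}$ map the cone diffeomorphically onto the open orthant. By the Cauchy–Binet formula, $d\mathrm{vol}\le\sum_B|dz_B|$.

The part of the cone with $r<1$ therefore has volume at most $\binom S{d+1}$, which bounds $V$. The same argument bounds $W$, which is the Fisher volume for the statistic $Y$ with $n=1$. That statistic takes at most $S^{d+2}$ values.

Next let $\varphi=f(\theta)\eta(r)$, with $f$ smooth and $\eta\in C_c^\infty(1,2)$ fixed and nonzero. Since $\varphi$ vanishes when any $z_a\ge2$, the Gagliardo–Nirenberg inequality on the orthant gives
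$$\|\varphi\|_{L^{(d+1)/d}(dz_B)}\le\sum_{a\in B}\int|d\varphi\wedge dz_{B\setminus a}|\le(d+1)\int|\nabla\varphi|\,d\mathrm{vol}.$$
Summing over $B$ yields $\|f\|_{(d+1)/d}\le C(\|\nabla f\|_1+\|f\|_1)$ on $M$. Apply this to $f^2$ and use Hölder's inequality to obtain
$$\|f\|_2^{2+4/(d+1)}\le C\big(\mathcal E(f)+\|f\|_2^2\big)\|f\|_1^{4/(d+1)} .$$
This Nash inequality extends to the form domain by smooth approximation, and it implies the stated kernel bound [5, Section 2.4]. $\square$

## 5 Discussion

For an exponential family, the geometric construction of [15] has a statistical description. Diffusing for time $t$ is close to passing the parameter through $nt$ successive learners, each of whom sees $n$ examples from the one before, together with a volume sample in case (R). In the spectral estimates, convexity of the likelihood takes the place of Ricci curvature.

Without the volume sample, the chain is a familiar Gibbs sampler. It was diagonalized for special conjugate families by Diaconis, Khare and Saloff-Coste [7], and related to the Wright–Fisher model by Reali and Griffiths [19]. Gopi *et al.* [8] use it as a non-Euclidean proximal sampler. The closest work is that of Gu, Shi and Tian [11], who prove that it mixes under a Poincaré inequality for the Hessian metric. Their result corresponds to the right side of (1) at the spectral gap. For Gaussian noise, Klartag and Lehec [13] compare posterior averaging with the Dirichlet form of a log-concave measure. The passage from resolvents to semigroups is familiar from work on product formulas [12]. To our knowledge, the uniform approximation (5), the treatment of the Riemannian volume by (4), and Theorem 4 are new.

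The last integral in (11) is the Shtarkov integral of universal coding. Its relation to Fisher volume has been studied asymptotically on compact sets [20] and in dimension one [10]. Mourtada [18] expresses it by intrinsic volumes for Gaussian location models.

Earlier spectral results for singular spaces need other structure. Gromov's theorem on semialgebraic sets [9] gives the order of eigenvalue growth for a fixed log-linear model with integer features, with constants depending on the model. The Weyl laws of [3] restrict how fast the curvature blows up. The constant in (7) depends only on the dimension, and the sample space may be infinite.

Several questions remain open. For a full regular family in case (R), we have not shown that $W$ can be replaced by $V$ in (7). We obtain this only asymptotically, and exactly in case (L). When $h/g$ is unbounded, Theorem 3 gives convergence but no rate. The bound (5) is in operator norm, and does not give relative accuracy for individual kernel values. Finally, mixtures with unknown components lack the convexity used here, so the left side of (1) would need a different argument for them.
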